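\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\FORR}{\textsf{FO+RR}}
\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\suf}{\operatorname{suf}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}\ }

\title{Resource Growth in FO+RR and Cost-MSO on Words:\\
The Exponents Are the Elementary Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the values of quantitative formulas grow. The logic \FORR{} on
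resource automatic structures, which includes cost-MSO on finite words, has a
translation into automata that preserves boundedness but distorts rates of
growth. We make the distortion of the exponent arbitrarily small: for every
formula and every rational $\eps>0$, one can compute a B-automaton of which a
fixed power agrees with the formula up to a correction function
$O(x^{1+\eps})$. We deduce that if the values of one formula are bounded in
terms of another, then the best bound is $n^{\alpha+o(1)}$, and $\alpha$ can be
computed to any precision. The exponents that occur are exactly the
non-negative reals computable in elementary time. For cost-MSO sentences with
finite values, measured against the length of the word, they are exactly these
reals in $[0,1]$. Finally, it is undecidable whether one cost-MSO sentence is
bounded by a linear function of another.
\end{abstract}

\section{Introduction}

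Automata with counters that cannot be read have been used to decide boundedness
questions since Hashiguchi's work on distance automata \cite{Has82}.
Boja\'nczyk and Colcombet introduced the dual models of B- and S-automata
\cite{BC06}, from which Colcombet developed the theory of regular cost functions
and the logic cost-MSO \cite{Col09,Col13}. Lang and L\"oding applied this theory
to recursive programs that consume resources \cite{LL13}. A formula of their
logic \FORR{} evaluates to the amount of resources needed to satisfy it. On
resource automatic structures, they translate every formula into a B-automaton
and thereby decide whether a finite amount suffices.

When no finite amount suffices, one wants to know how the amount grows with the
input. The translation does not tell us, because it preserves values only up to
a correction function. Some loss of precision is to be expected, since the
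pointwise comparison of distance automata is undecidable \cite{Kro94}. However,
the standard constructions allow a polynomial distortion at each operation (see
\cite{Col13}). They do not distinguish a consumption of $\sqrt n$ from a
consumption of $n$.

Finer results are known for particular automata. Simon gave distance automata of
growth $\Theta(n^{1/p})$ for every positive integer $p$ \cite{Sim90b}. Colcombet
and Daviaud showed that it is decidable whether one distance automaton is
bounded by a linear function of another \cite{CD13}. Daviaud, Purser and Tcheng
proved the same for max-plus automata \cite{DPT25}. Colcombet, Daviaud and
Zuleger showed that the length of the longest words on which a max-plus
automaton is at most $n$ is governed by a computable rational exponent
\cite{CDZ14}. In logic, Gallot, Lhote and Nguy\~{\^e}n compute the degree of
growth of the number of results of an MSO query \cite{GLN26}. These results do
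not cover formulas in which minimization and maximization of costs alternate
freely.

We determine the growth of such formulas. Our first result is a translation of
\FORR{} over resource automatic structures that is almost exact in the exponent.
Given a formula and a rational $\eps>0$, we compute a B-automaton and an integer
$M$ such that the formula and the $M$-th power of the automaton agree up to the
correction function $Cx^{1+\eps}+C$, for some constant $C$. The proof rests on
new conversions between B- and S-automata. The converted automaton counts to
$k^t$ with counters of size $k$, and it errs by a factor $O(k^D)$, where $D$ does
not depend on $t$.

We then consider the largest value of one formula on the inputs on which a second
formula is at most $n$. Unless this value is infinite for large $n$, it is
$n^{\alpha+o(1)}$ for a real $\alpha$ that can be computed to any precision. For
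fixed formulas, the computation takes elementary time in the precision.

Conversely, every non-negative real that is computable in elementary time is such
an exponent, already for cost-MSO on finite words. If it is at most $1$, the
second formula can be taken to be the length of the word. For instance, there is
a cost-MSO sentence whose largest value on words of length at most $n$ is
$n^{1/\pi+o(1)}$. The same construction shows that comparison up to a linear
function, which is decidable for the automata of \cite{CD13,DPT25}, is
undecidable for cost-MSO.

Section~\ref{sec:logic} recalls the logics and states the problem.
Section~\ref{sec:automata} provides the tools for cost automata that we need.
We prove the two conversions in Section~\ref{sec:duality} and use them to
compute exponents in Section~\ref{sec:computing}. Section~\ref{sec:mso} contains
the converse and the undecidability result, and Section~\ref{sec:conclusion}
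concludes.

\section{Resource Structures and the Logic FO+RR}\label{sec:logic}

We follow \cite{LL13}. A \emph{resource structure} consists of a universe $S$ and
finitely many functions $R\colon S^r\to\N\cup\{\infty\}$, called its relations.
Formulas of \FORR{} are built from atoms $R\bar x$, $x=y$ and $x\ne y$ with
$\vee,\wedge,\exists,\forall$. The atoms $x=y$ and $x\neq y$ have value $0$ if
true and $\infty$ if false. The value $\sem\varphi(\bar a)$ of a formula is
obtained by reading $\vee,\wedge,\exists,\forall$ as $\min,\max,\inf,\sup$.

The structure is \emph{resource automatic} if $S$ is a regular language and each
relation is computed by a B-automaton (see Section~\ref{sec:automata}). The
automaton reads the \emph{convolution} of a tuple, in which the words are written
on parallel tracks and padded to equal length. As input to an algorithm, a
structure is given by these automata. The configurations of a resource prefix
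replacement system, with the least resource consumption of a path as a binary
relation, form such a structure \cite{LL13}.

The logic \emph{cost-MSO} extends monadic second-order logic (MSO) on finite
words by atoms $|X|\le N$, which may only occur positively. The value of a
sentence on a word is the least $N$ that makes it true, or $\infty$ if there is
none \cite{Col13}. A finite value is at most the length of the word. This logic
is a special case of \FORR{}: we represent sets by words over $\{0,1\}$, the
atoms of MSO and their negations by relations with values $0$ and $\infty$, and
$|X|\le N$ by the relation that counts the letter $1$. See \cite{LLM14} for more
on this connection.

\subsection{The Growth Problem}

We measure one formula against another.

\begin{defi}
Let $\varphi,\psi$ be formulas with the same nonempty tuple of free variables, or
two cost-MSO sentences. We put
\[
 G_{\varphi,\psi}(n):=\sup\bigl(\{1\}\cup
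   \{\sem\varphi(\bar a)\mid\sem\psi(\bar a)\le n\}\bigr).
\]
The pair $(\varphi,\psi)$ has \emph{exponent} $\alpha\in\mathbb R$ if
$G_{\varphi,\psi}$ is finite everywhere and
$G_{\varphi,\psi}(n)=n^{\alpha+o(1)}$.
\end{defi}

Thus $G_{\varphi,\psi}$ is the best correction function that bounds $\varphi$ in
terms of $\psi$. In the main application, $\psi$ is the length on a regular set
of inputs and $\infty$ elsewhere. Such a relation can be added to any resource
automatic structure, and $G_{\varphi,\psi}(n)$ is then the worst-case value on
inputs of length at most $n$. For example, on the words
$a^{n_1}b\cdots a^{n_j}b$, the function $\min(j,n_1,\dots,n_j)$ has exponent
$1/2$.

An algorithm runs in \emph{elementary time} if its running time is bounded by a
tower of exponentials of fixed height.

\begin{defi}
A real $\alpha$ is \emph{elementary} if one can compute from $i\in\N$, in
elementary time, an integer $a(i)$ with $|\alpha-a(i)2^{-i}|\le2^{-i}$.
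\end{defi}

The elementary reals form a field that contains, for instance, $\pi$ and $\ln2$.
For functions $f,g$ with values in $[0,\infty]$, we write $f\lesssim g$ if
$f\le Cg+C$ for some constant $C$. We call $f$ and $g$ \emph{linearly
equivalent} if $f\lesssim g$ and $g\lesssim f$.

\section{Cost Automata}\label{sec:automata}

It is convenient to allow both kinds of counters in one automaton.

\begin{defi}
A \emph{cost automaton} is a nondeterministic finite automaton with finitely many
counters, which start at $0$. Each transition applies a finite sequence of
operations to each counter. A \emph{B-counter} can be incremented and reset. An
\emph{S-counter} can be incremented and reset, and some of its resets are
designated as \emph{checks}. A run is \emph{$(a,b)$-good} if every check finds a
value of at least $a$ and no B-counter ever exceeds $b$.

A \emph{B-automaton} $\A$ has only B-counters, and $\sem\A(w)$ is the least
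$b\in\N$ for which there is a good accepting run on $w$, or $\infty$. An
\emph{S-automaton} has only S-counters, and its value is the supremum of the
$a\in\N$ for which there is a good accepting run, or $0$ if there is none.
\end{defi}

The B-automata of \cite{LL13} have explicit checks, and only checked values
count. They are converted to our form by guessing which increments are followed
by a check before the next reset, and dropping the others.

We often describe automata as \emph{tests} with an integer parameter $k\ge1$. A
word \emph{passes} a B-test at $k$ if its value is at most $k$. It passes an
S-test at $k$ if its value is at least $k$. By the usual constructions, tests of
either kind can verify regular properties, guess annotations from a finite
alphabet, and be combined by union and intersection. They can also run another
test of the same kind on each of a marked family of disjoint factors. None of
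these operations changes $k$.

For fixed $j$, a B-test can verify that at most $k^j$ letters are marked, and an
S-test that at least $k^j$ are. Both use $j$ counters to count nested groups.
Replacing each counter in this way gives automata for $\lceil\sem\A^{1/j}\rceil$
in the B-case and $\lfloor\sem\A^{1/j}\rfloor$ in the S-case.

The conversions use the following normal form.

\begin{defi}
A \emph{nested} automaton has counters $1,\dots,m$. Each state has a \emph{level}
in $\{0,\dots,m\}$. Each transition has a \emph{weight} for each counter, which
lies in $\{0,1\}$ in the B-case and in $\{0,1,\infty\}$ in the S-case. The
\emph{$c$-blocks} of a path are obtained by cutting it at all states of level at
least $c$. The weight of a $c$-block is the sum of its weights for $c$. The value
of a run is the largest weight of a block in the B-case and the smallest in the
S-case. The value of a word is the infimum, respectively the supremum, over the
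accepting runs.
\end{defi}

We obtain this form with a latest appearance record \cite{GH82}, as is usual for
hierarchical counters (cf.\ \cite{BC06}).

\begin{lem}\label{lem:nested}
Every B- or S-automaton can be converted in elementary time into a linearly
equivalent nested automaton of the same kind.
\end{lem}

\begin{proof}
In the S-case, delete the transitions that check a counter after having reset it.
Runs that use them have bounded value. Give a transition weight $1$ for a counter
if it increments the counter without resetting it, and weight $0$ otherwise. For
each counter, cut the run after every transition that resets it, and call the
pieces \emph{old blocks}. Measuring old blocks by these weights changes values
only linearly.

The new automaton stores a list of the $m$ counters. Its counter $c$ receives the
weight of the old counter at place $c$ of the list. After a transition, the
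counters that were reset move to the front, and the others keep their order. The
level of the new state is the largest place from which a reset counter was
moved, or $0$. The old counter at place $c$ stays there during a $c$-block. When
the next $c$-block begins, it has been reset or has moved to a higher place.
Hence each old block consists of at most $m$ new blocks, which settles the
B-case. In the S-case, the automaton selects one new block within each old block
that ends in a check, and puts a weight $\infty$ into every new block that is not
selected.
\end{proof}

The next lemma rescales a run on a logarithmic scale, upwards or downwards. We
use Simon's factorization forest theorem \cite{Sim90a}, which also underlies
\cite{CD13,CDZ14,DPT25}. It states that, for a morphism into a finite semigroup
$H$, every nonempty word has a factorization tree of height at most $9|H|$ whose
leaves are the letters, and in which the children of each node with more than two
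children all have the same idempotent image.

\begin{lem}\label{lem:scaling}
For every cost automaton one can compute in elementary time an integer $C\ge2$
with the following property. Let $a,b\ge1$ and $r>0$ be real, and put
$\rho=\max(r,1)$. If there is an $(a,b)$-good accepting run, then there is an
$(a^r/C^\rho,\,C^\rho b^r)$-good accepting run.
\end{lem}

\begin{proof}
We may assume that the run is nonempty. Color each point of the run by its state
and by the set of S-counters whose current value is at least $a/2$. The
\emph{type} of a factor consists of the colors at its ends and, for each counter,
of the information whether the factor resets it and whether the first reset is a
check. Types form a finite semigroup, and we take a factorization tree for it.

For a factor $u$ and a counter, let $\pre(u)$ be the number of increments before
the first reset and $\suf(u)$ the number after the last one. If there is no
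reset, both are the total number of increments. Let $m$ be the number of
counters, and let $g\ge4m^2+2$ bound the lengths of the operation sequences. For
each node $u$ of height $h$, we construct a path $u'$ with the same end states
and the same reset information such that, for $E_h=g^{(h+1)\rho}$:
\begin{enumerate}[label=(\roman*)]
\item $\pre(u')$ and $\suf(u')$ are within a factor $E_h$ of $\pre(u)^r$ and
$\suf(u)^r$;
\item between consecutive resets in $u'$, a B-counter has at most $E_hb^r$
increments, and an S-counter has at least $a^r/E_h$ if the second reset is a
check.
\end{enumerate}
At the root, this proves the lemma. For a leaf, take $u'=u$. For $u=u_1u_2$, take
$u'=u_1'u_2'$, and use that $x^r+y^r$ is within a factor $2^\rho$ of $(x+y)^r$.

Now let $u=u_1\cdots u_N$, where all $u_j$ have the same type. All their end
points then have the same color. Let $I$ be the set of counters that $u$
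increments and does not reset. For $c\in I$, let $x_c(j)$ be the number of
increments in $u_j$, and let $T_c=\sum_jx_c(j)$. By averaging, there is an index
$j_c$ with $x_c(j_c)>0$ and
\[
 \sum_{e\in I}\frac{x_e(j_c)}{T_e}\le m\,\frac{x_c(j_c)}{T_c}.
\]
Put $N_c=T_c/x_c(j_c)\ge1$. Then $N_cx_e(j_c)\le mT_e$ for all $e\in I$. We take
\[
 u'=u_1'\cdot\prod_{c\in I}(u'_{j_c})^{\lceil N_c^r\rceil}\cdot u_N'.
\]
A counter $e\in I$ has between $T_e^r/E_{h-1}$ and $(2+2m^{1+r})E_{h-1}T_e^r$
increments in $u'$, which gives (i) for it.

If a counter is reset in $u$, it is reset in every $u_j$. So (i) is inherited
from $u_1$ and $u_N$, and (ii) only needs to be checked at the junctions. For a
B-counter, all $\pre(u_j)$ and $\suf(u_j)$ are at most $b$. For an S-counter
whose first reset is a check, the common color shows that either all $\suf(u_j)$
or all $\pre(u_j)$ are at least $a/2$. In both cases (ii) follows from (i) for
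the children.
\end{proof}

\section{Converting Between B- and S-Automata}\label{sec:duality}

A large value of a B-automaton and a small value of an S-automaton are statements
about all runs. We have to verify them with a single run of an automaton of the
other kind. We do so by repeatedly removing paths from the graph of all runs.
Each round lowers the width of the graph, and only a drop in width or level costs
a factor $k$. Removing paths to lower the width is also the idea behind the
shortest path decompositions of \cite{AFGN18}.

The \emph{run graph} of an automaton with state set $Q$ on a word of length $n$
has a copy of $Q$ at each \emph{position} $0,\dots,n$. Its edges are the
transitions that read the letter between two consecutive positions. Levels and
weights are inherited. Paths have at least one edge. A path goes \emph{through} a
set $V$ of vertices if its inner vertices are in $V$, and lies \emph{inside} $V$
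if all its vertices are.

An \emph{instance} is a triple $(V,X,Y)$ of sets of vertices. Its paths are the
paths from $X$ to $Y$ through $V$. Its \emph{width} is the largest number of
vertices of $V$ at one position, and its \emph{level} is the largest level in $V$
(or $0$). Tests read an instance as an annotation of the word, each letter
carrying the data for both adjacent positions. An instance can be restricted to
any interval of positions.

Suppose that some paths are called \emph{light}, and that subpaths of light paths
are light. Put $i_0=0$. As long as possible, let $i_{j+1}$ be the least position
after $i_j$ such that no light path inside $V$ leads from position $i_j$ to
position $i_{j+1}$. The positions from $i_j$ to $i_{j+1}-1$, or to $n$ for the
last $j$, form a \emph{stretch}. In each stretch that contains a vertex of $V$,
we can choose a light path inside $V$, or a single vertex of $V$, that visits all
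its positions. We call it the \emph{lane} of the stretch, and write $P$ for the
set of all vertices on lanes. If $V$ has width at most $d\ge1$, then
$V\setminus P$ has width at most $d-1$.

\subsection{From B-Automata to S-Automata}

Fix a nested B-automaton with state set $Q$ and $m$ counters. For $\lambda>0$ and
$\mathbf t\in\Z^m$, a path is \emph{$(\lambda,\mathbf t)$-cheap} if, for every
$c$, each of its $c$-blocks has weight at most $\lambda k^{t_c}$. Subpaths of
cheap paths are cheap. We write $\mathbf t-D$ for the vector with entries
$t_c-D$. The point of the next lemma is that $D$ is independent of $\mathbf t$.

\begin{lem}\label{lem:BtoS}
Let $0\le\ell\le m$, $0\le d\le|Q|$ and $\mathbf t\in\Z^m$, and put
$D=\ell|Q|+d$. There are an S-test and a constant $\mu>0$ such that the following
holds for instances of level at most $\ell$ and width at most $d$.
\begin{enumerate}[label=(\alph*)]
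\item For every $\lambda>0$ there is a $k_0$ such that, for all $k\ge k_0$, every
instance without a $(\lambda,\mathbf t)$-cheap path passes at $k$.
\item An instance that passes at $k$ has no $(\mu,\mathbf t-D)$-cheap path.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $D$ and, for fixed $\ell$ and $d$, on
$\max(\{0\}\cup\{t_c+1\mid c>\ell\})$.

\step{(base case)}
If $d=0$, all paths are single edges. The test verifies that each of them has
weight $1$ for some counter $c$ with $t_c\le0$. We can take $k_0>1/\lambda$ and
$\mu=1/2$.

\step{(induction step)}
Let $d\ge1$, and let $K$ be the set of vertices of level $\ell$ in $V$. The set
$V\setminus K$ has level at most $\ell-1$, or is empty if $\ell=0$. So the
induction hypothesis applies to it, with $\ell|Q|\le D-1$ in place of $D$. Note
that at a vertex of $K$, the blocks of all counters $c\le\ell$ end. For $c>\ell$,
a path through $V$ is a single $c$-block.

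\step{1st case: $t_c<0$ for all $c>\ell$.}
The test guesses a set $L\supseteq X$ and runs the test with vector $\mathbf t$
on $(V\setminus K,\,L,\,(K\setminus L)\cup Y)$. If we cut a path of $(V,X,Y)$ at
its inner vertices in $K$, one of the pieces is a path of this instance. This
gives (b).

For (a), let $L$ consist of $X$ and of the vertices of $K$ that are reached from
$X$ by a $(\lambda,\mathbf t)$-cheap path through $V$. For $k>\lambda$, cheap
paths have weight $0$ for all $c>\ell$. So two cheap paths joined at a vertex of
$K$ form a cheap path, and the new instance has no cheap path.

\step{2nd case: $t_c\ge0$ for some $c>\ell$.}
Put $t_c'=t_c$ for $c\le\ell$ and $t_c'=t_c-1$ for $c>\ell$. All tests called
below use the vector $\mathbf t'$. The test does the following.
\begin{enumerate}[label=(\arabic*)]
\item It guesses positions $0=i_0<i_1<\cdots$. On each interval $[i_j,i_{j+1}]$
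it tests the instance whose paths are those inside $V$ from one end of the
interval to the other.
\item It marks $i_0$ and some further $i_j$, and verifies that there are at least
$k$ intervals between consecutive marks. A \emph{window} extends from a mark to
the next mark but one, or to the end of the word if there is no such mark.
\item It guesses $P\subseteq V$ such that $V\setminus P$ has width at most $d-1$.
In each window it guesses sets $L$ and $T$, with $L$ containing the vertices of
$X$ in the window, and tests the restrictions to the window of
\begin{equation}\label{eq:two}
 (V\setminus P,\ L,\ (P\setminus T)\cup Y)
 \qquad\text{and}\qquad
 (V\setminus K,\ T,\ (K\setminus L)\cup Y).
\end{equation}
\end{enumerate}
Step (3) is possible because the even windows are disjoint as factors, and so are
the odd ones.

We first prove (b). Let $\mu'$ be the least constant of the tests called, put
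$\mu=\mu'/m$, and consider a path of $(V,X,Y)$. Suppose that its inner vertices
visit two marks. Then it crosses $k$ intervals, and on each it has a $c$-block of
weight greater than $\mu'k^{t_c'-D}$ for some $c$. If $c\le\ell$ on one interval,
we are done. Otherwise the same $c>\ell$ occurs at least $k/m$ times, and these
weights add up to more than $\mu k^{t_c-D}$.

Any other path lies in a window. Cut it at its first inner vertex in $P$, then at
the next inner vertex in $K$, then at the next in $P$, and so on. The pieces start
alternately in $L$ and in $T$, until one of them is a path of an instance in
\eqref{eq:two}. This happens at the latest for the last piece. That piece is not
$(\mu',\mathbf t'-(D-1))$-cheap, and $t'_c-(D-1)\ge t_c-D$ for every $c$.

For (a), call a path light if it is $(\lambda/10,\mathbf t')$-cheap. Choose the
$i_j$ and $P$ by the construction of lanes, and mark every $k$-th $i_j$. Then (1)
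and (2) succeed for large $k$. In each window, let $L$ and $T$ be the least sets
such that $L$ contains the vertices of $X$ in the window and the following holds.
If a light path through $V\setminus P$ leads from $L$ to $v\in P$, then $v\in T$.
If a light path through $V\setminus K$ leads from $T$ to $v\in K$, then $v\in L$.
It remains to show that the instances \eqref{eq:two} have no light path.

Such a path would end in $Y$. By minimality of $L$ and $T$, the window would
contain a path $\sigma_1\tau_1\sigma_2\tau_2\cdots$ from $X$ to $Y$ through $V$,
made of light pieces. Except for the last piece, each $\sigma_i$ ends in $P$ and
each $\tau_i$ ends in $K$. The indices $i$ for which $\tau_i$ starts on a given
lane are consecutive. If they range from $i$ to $i'$, replace
$\tau_i\cdots\sigma_{i'}$ by the part of the lane between its end points, which
leaves the section $\sigma_i\cdot(\text{part of the lane})\cdot\tau_{i'}$. For
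$i=i'$ nothing is replaced.

A window meets at most $2k+1$ lanes. So we obtain a path from $X$ to $Y$ through
$V$ that consists of at most $2k+1$ such sections and possibly one more light
piece, joined at vertices of $K$. Its $c$-blocks have weight at most
$\frac{3\lambda}{10}k^{t_c}$ for $c\le\ell$, and at most
$(6k+4)\frac{\lambda}{10}k^{t_c-1}$ for $c>\ell$. Hence it is
$(\lambda,\mathbf t)$-cheap, a contradiction.
\end{proof}

\subsection{From S-Automata to B-Automata}

We first treat run graphs with a single weight in $\{0,1\}$ on each edge, where
the weight of a path is the sum over its edges. In this subsection all paths are
light. The inner vertices of a path through $V$ therefore meet at most two
stretches. A \emph{detour} is a path through $V\setminus P$ with both ends on the
same lane.

\begin{lem}\label{lem:maxplus}
For $d\ge0$ and $t\ge1$ there are a B-test and a constant $C$ such that the
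following holds for every instance of width at most $d$ and every $k$. If all its
paths have weight less than $k^t$, it passes at $k$. If it passes at $k$, all its
paths have weight at most $Ck^{t+d}$.
\end{lem}

\begin{proof}
For $d=0$ the test accepts everything. Let $d\ge1$. The test first deletes from
$V$ all vertices that are not inner vertices of a path of the instance. It then
guesses the stretches and lanes. Both steps involve only regular properties.

Suppose that all paths have weight less than $k^t$. Then the same holds for
$(V\setminus P,X\cup P,Y\cup P)$, because its paths extend to paths of
$(V,X,Y)$. We test this instance by induction. Next, fix a lane and $0\le j<t$.
Detours that read disjoint intervals of letters can be joined along the lane.
Hence there are fewer than $k^{t-j}$ pairwise disjoint ones of weight at least
$k^j$. For intervals, the least number of points that meet all of them equals the
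largest number of pairwise disjoint ones. So there is a set $Z_j$ of at most
$k^{t-j}$ letters of the stretch such that each detour of weight at least $k^j$
reads one of them.

The test guesses these sets and verifies their sizes in each stretch. It verifies
the regular property that detours avoiding $Z_0$ have weight $0$. For $j\ge1$, it
runs the test for $d-1$ and $j$ on $(V\setminus P,P,P)$, restricted to each
maximal part of a stretch that avoids $Z_j$.

Suppose conversely that the test is passed, and let $C'$ be the largest constant
of the tests called. A path splits at $P$ into detours at no more than two lanes
and at most three other pieces. Every piece has weight at most $C'k^{t+d-1}$. For
a detour of positive weight, let $j$ be largest such that it meets $Z_j$. Its
weight is at most $C'k^{j+d}$, by the test for $j+1$ or, if $j=t-1$, by the
preceding bound. The path has at most $k^{t-j}$ such detours at each lane. Its
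weight is thus at most $(3+2t)C'k^{t+d}$.
\end{proof}

The second lemma finds a few heavy paths that can stand in for all very heavy
ones. They overlap so little that they can be written on the word.

\begin{lem}\label{lem:links}
Let $V$ have width at most $d$, and let $\theta\ge1$. There are paths inside $V$
of weight at least $\theta$, called \emph{links}, with the following properties.
They form $d$ families, and links of one family read disjoint intervals of
letters. If a path through $V$ has weight at least $2\cdot7^d\theta$, then its
end points are joined by a path through $V$ that contains a link.
\end{lem}

\begin{proof}
For $d=0$ all paths have weight at most $1$. For $d\ge1$, take the links for
$V\setminus P$ and add one family. On each lane, let $z_0$ be the first vertex.
As long as possible, let $z_{i+1}$ be the first vertex of the lane that is reached
from $z_i$ by a path inside $V$ of weight at least $\theta$, and make this path a
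link.

Let $\pi$ be a path through $V$ whose end points are not joined by a path through
$V$ that contains a link. By induction, its subpaths through $V\setminus P$ have
weight less than $W=2\cdot7^{d-1}\theta$. Let $x$ and $y$ be its first and last
inner vertex on some lane. The lane from $x$ to $y$ contains at most one $z_i$,
since otherwise we could reroute $\pi$ over a link. By the choice of the $z_i$, a
path inside $V$ between two vertices of the lane has weight less than $\theta$,
unless some $z_i$ lies after the first and not after the second. So the part of
$\pi$ from $x$ to $y$ consists of at most one detour and two paths of weight less
than $\theta$. As at most two lanes are involved, $\pi$ has weight less than
$3W+2(W+2\theta)\le7W$.
\end{proof}

We can now remove the counters of an S-automaton one at a time. The requirement
that a $1$-block be heavy is replaced by the requirement that it contain a link.

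\begin{lem}\label{lem:StoB}
For every nested S-automaton $\A$ there is a number $D$ such that, for every
$t\ge1$, there are a B-test and constants $C,k_0$ with the following properties.
If $k\ge k_0$ and $\sem\A(w)\le k^t$, then $w$ passes at $k$. If $w$ passes at
$k$, then $\sem\A(w)\le Ck^{t+D}$.
\end{lem}

\begin{proof}
We use induction on the number $m$ of counters. For $m=0$, the value is $\infty$
on a regular language and $0$ elsewhere. Let $m\ge1$, let $Q$ be the state set,
and let $V$ be the set of vertices of level $0$. We apply the two preceding lemmas
to the weights of counter $1$, with $\infty$ read as $1$.

The test annotates $w$ with $|Q|$ families of paths inside $V$, disjoint within
each family. We call these paths links, although the test does not verify their
weights. Two vertices are \emph{linked} if they are joined by a path through $V$
that contains a link. The test has two parts.

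The first part bounds the weights of the paths through $V$ whose end points are
not linked. Whether two vertices are linked is recognized by an automaton with
$|Q|(|Q|+2)$ states, which records whether it is before a link, on a link of a
given family, or after a link. Take the product of $\A$ with the subset
construction of this automaton. The paths in question are then the paths of an
instance in the run graph of the product. Its width is at most a number $d$ that
depends only on $|Q|$. We apply the test of Lemma~\ref{lem:maxplus} with $t+1$.

For the second part, let $\A'$ read annotated words and simulate those runs of
$\A$ in which every $1$-block contains a link or has weight $\infty$. It drops
counter $1$ and keeps the others. This is a nested S-automaton with $m-1$ counters
and $O(|Q|^2)$ states, and it does not depend on $t$. We apply its test for $t$.

Suppose that $\sem\A(w)\le k^t$. Choose the links by Lemma~\ref{lem:links} with
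$\theta=k^t+1$. The first part succeeds as soon as
$2\cdot7^{|Q|}\theta\le k^{t+1}$. In a run simulated by $\A'$, all $1$-blocks have
weight greater than $k^t$. If the run is accepting, some block of another counter
therefore has weight at most $k^t$. So the second part succeeds for large $k$.

Conversely, suppose that $w$ passes at $k$, and fix the annotation used. There is
an integer $W=O(k^{t+1+d})$ such that every path through $V$ of weight at least
$W$ has linked end points. Consider an accepting run of $\A$ of value $v\ge mW$.
Cut each $1$-block of finite weight into $m$ pieces of weight at least $W$. For
each counter $c\ge2$, there is at most one piece whose removal leaves less than
half of the $c$-weight of this $1$-block. This includes the case of infinite
$c$-weight. So some piece can be removed while keeping at least half for every
$c\ge2$. Replace it by a path through $V$ that contains a link. The result is an
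accepting run of $\A'$ of value at least $v/2$. By the second part,
$v=O(k^{t+D'})$, where $D'$ belongs to $\A'$. We take $D=\max(1+d,D')$.
\end{proof}

Together, the two directions give a quantitative form of the equivalence of B-
and S-automata from \cite{Col09}.

\begin{thm}\label{thm:duality}
For every B-automaton $\A$ one can compute a number $D$ and, for every integer
$t>D$, an S-automaton $\B$ such that
\[
 \sem\B^{\,t-D}\lesssim\sem\A\lesssim\sem\B^{\,t+D}.
\]
The same holds with B and S exchanged. The computation of $D$ takes elementary
time in $\A$, and that of $\B$ takes elementary time in $\A$ and $t$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:nested}, we may assume that $\A$ is nested. On the empty word
only finiteness matters, and we can set that value separately.

For a B-automaton, let $\B$ be the test of Lemma~\ref{lem:BtoS} with $\ell=m$,
$d=|Q|$ and $\mathbf t=(t,\dots,t)$, applied to the instance whose paths are the
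accepting runs. By (b), $\sem\B(w)\ge k$ implies $\sem\A(w)>\mu k^{t-D}$. By (a)
with $\lambda=1$, we have $\sem\A(w)\le k^t$ whenever $k\ge k_0$ and
$k>\sem\B(w)$. This gives both inequalities. For an S-automaton,
Lemma~\ref{lem:StoB} gives $\sem\B^t\lesssim\sem\A\lesssim\sem\B^{t+D}$ in the same
way.

The recursions in Lemmas~\ref{lem:BtoS} and~\ref{lem:maxplus} have depth
polynomial in the size of the underlying automaton and in $t$. Each step combines
$O(t)$ tests with auxiliary automata of elementary size, by products and
projections. In Lemma~\ref{lem:StoB}, the number of states grows only
quadratically from $\A$ to $\A'$, so it stays doubly exponential over all $m$
rounds. The subset construction is not passed on to the next round. Hence all
constructions are elementary.
\end{proof}

\section{Computing Growth Exponents}\label{sec:computing}

We translate formulas by induction, as in \cite{LL13}, using B-automata for
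$\exists$ and S-automata for $\forall$. The quantifiers themselves cost only a
linear correction. The following lemma is contained in the treatment of padding
in \cite{LL13}. We give a short proof that shows the time bound.

\begin{lem}\label{lem:projection}
Let an automaton compute $f(\bar x,y)$ on convolutions, where $y$ ranges over a
regular language. If it is a B-automaton, one can compute in elementary time a
B-automaton that is linearly equivalent to $\inf_yf(\bar x,y)$. The same holds for
S-automata and $\sup_yf(\bar x,y)$.
\end{lem}

\begin{proof}
Restrict the automaton to correct convolutions with $y$ in the given language,
and guess the track of $y$. It remains to remove the \emph{tail} of the run, which
reads the part of $y$ beyond the end of $\bar x$. In the B-case, make every state
final that has an accepting tail. A shortest tail adds at most a constant to the
value.

In the S-case, let $q$ be a state and $Z$ a set of counters. Let $v(q,Z)$ be the
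supremum of the values of the accepting tails from $q$, where the counters in $Z$
start at $0$ and the others at $\infty$. By Lemma~\ref{lem:scaling}, we can compute
$C$ such that $v(q,Z)>C$ implies $v(q,Z)=\infty$. Whether $v(q,Z)>C$ is an
emptiness question for a finite automaton. The new automaton may accept in $q$
after checking all counters outside $Z$, for any $Z$ with $v(q,Z)=\infty$. Its
value is at most the desired supremum. Conversely, take an old run of value at
least $a>2C$, and let $Z$ be the set of counters that are below $a/2$ when the tail
starts. Then $v(q,Z)>C$, and we obtain a new run of value at least $a/2$. On the
empty input, the values $v(q,Z)$ with $Z$ the set of all counters tell us whether
the supremum is finite.
\end{proof}

We say that $g$ \emph{$\eps$-approximates} $f$ if $f\lesssim g^{1+\eps}$ and
$g\lesssim f^{1+\eps}$.

\begin{thm}\label{thm:translation}
Given a resource automatic structure, an \FORR{} formula $\varphi$ with at least
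one free variable, and a rational $\eps>0$, one can compute a B-automaton $\A$ and
an integer $M\ge1$ such that $\sem\A^M$ $\eps$-approximates $\sem\varphi$. The same
holds with an S-automaton. For a fixed structure and formula, this takes
elementary time in the representation of $\eps$.
\end{thm}

\begin{proof}
Suppose that $\sem\A^M$ $\delta$-approximates a function. By taking roots, we can
replace $M$ by any of its multiples. Moreover, Theorem~\ref{thm:duality} with
$t\ge(1+1/\delta)(D+1)$ gives an automaton $\B$ of the other kind for which
$\sem\B^{Mt}$ is an approximation with $(1+\delta)^2$ in place of $1+\delta$.

We proceed by induction on the formula, adding unused tracks where necessary.
Atoms are computed exactly by B-automata. For $\vee$ and $\wedge$, we pass to
B-automata with a common $M$ and take their union or product. For $\exists$ we pass
to a B-automaton, for $\forall$ to an S-automaton, and apply
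Lemma~\ref{lem:projection}. The operations $\min$, $\max$, $\inf$ and $\sup$
preserve the quality of an approximation, and so does linear equivalence. The
number $h$ of conversions depends only on $\varphi$, so it suffices to choose
$\delta$ with $(1+\delta)^h\le1+\eps$. For fixed $\varphi$, we compose a fixed
number of elementary constructions.
\end{proof}

To bound $G_{\varphi,\psi}$ from below, we need an input on which $\varphi$ is
large and $\psi$ is small. With an S-automaton for $\varphi$ and a B-automaton for
$\psi$, both facts are witnessed by one run, and Lemma~\ref{lem:scaling} applies.

\begin{thm}\label{thm:exponent}
Let $\varphi,\psi$ be \FORR{} formulas with the same nonempty tuple of free
variables over a resource automatic structure, and suppose that
$G_{\varphi,\psi}$ is finite everywhere. Then $(\varphi,\psi)$ has an exponent
$\alpha\ge0$. It can be computed to any given precision from the structure and the
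formulas, and it is an elementary real. Moreover, $\alpha=0$ if and only if
$G_{\varphi,\psi}$ is bounded.
\end{thm}

\begin{proof}
Fix $\eps>0$. Take an S-automaton $\A$ and a B-automaton $\B$ whose $M$-th powers
$\eps$-approximate $\sem\varphi$ and $\sem\psi$, with a common $M$. We let $\B$
reject all words that do not encode a tuple of the structure. For real $n\ge1$, put
\[
 \sigma(n)=\sup\bigl(\{1\}\cup\{\sem\A(w)\mid\sem\B(w)\le n\}\bigr).
\]
This is finite by assumption. Lemma~\ref{lem:scaling} for the product of $\A$ and
$\B$ gives
\begin{equation}\label{eq:scale}
 \sigma(C^\rho n^r)\ge\sigma(n)^r/C^\rho\qquad(r>0,\ \rho=\max(r,1)).
\end{equation}
Let $\beta=\limsup_n\log\sigma(n)/\log n$. For $x\ge2$, apply \eqref{eq:scale} with
$r=\log x/\log n$ and let $n$ grow. We get $\sigma(Cx)\ge x^\beta/C$. So $\beta$ is
finite and the upper limit is a limit. Letting $r$ grow in \eqref{eq:scale} for
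fixed $n$ gives $\sigma(n)\le C(Cn)^\beta$. Hence
\begin{equation}\label{eq:rate}
 |\log\sigma(n)-\beta\log n|\le(1+\beta)\log C\qquad(n\ge2C).
\end{equation}
By the choice of $\A$ and $\B$, all limit points of
$\log G_{\varphi,\psi}(n)/\log n$ lie between $\beta(1+\eps)^{-2}$ and
$\beta(1+\eps)^2$. Since $\eps$ was arbitrary, the limit $\alpha$ exists. If
$\alpha=0$, then $\beta=0$, so $\sigma$ and $G_{\varphi,\psi}$ are bounded. The
converse is clear.

For integers $a$ and $n$, the existence of an $(a,n)$-good accepting run is an
emptiness question for a finite automaton. Trying $a=1,2,\dots$ therefore computes
$\sigma(n)$. By \eqref{eq:rate}, the value at $n=C^j$, $j\ge2$, determines $\beta$
up to an error of $(1+\beta)/j$. A first computation with $\eps=1$ and $j=2$ gives
an upper bound on $\alpha$. We can then reach any absolute error $\eta$ with $1/\eps$
and $j$ of order $1/\eta$. For fixed formulas, $\beta$ stays bounded, so $C$, $n$
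and $\sigma(n)$ are elementary in $1/\eta$. Thus $\alpha$ is elementary.
\end{proof}

The assumption of the theorem says that $\sem\psi$ dominates $\sem\varphi$ as a cost
function. This is decidable, since both are regular cost functions
\cite{LL13,Col09}. The theorem applies in particular to all \FORR{} formulas over
the configurations of a resource prefix replacement system. Take
$\varphi(x)=\exists y\,(By\wedge x\rightarrowtail^*y)$, where $\rightarrowtail^*$ is
the cost of reachability, and let $\psi$ be the length on $A$, for regular sets $A$
and $B$. The bounded reachability problem of \cite{LL13} then asks whether this
pair has exponent $0$.

\section{Growth Exponents and Cost-MSO}\label{sec:mso}

We now show that Theorem~\ref{thm:exponent} describes the exponents completely. We
first show how cost-MSO can simulate products of cardinalities. On a logarithmic
scale, products express linear inequalities between real numbers. We use these
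inequalities to describe computations that produce the digits of a given real.

\subsection{Products of Cardinalities}

The following terms are evaluated on nonempty words and take values in $\N$.

\begin{defi}
The cardinality of a set that is MSO-definable from the free variables is a
\emph{term} of degree $1$. Terms are closed under products, under $\min$ and
$\max$, under case distinction by an MSO formula, and under $\min_X$ and $\max_X$,
where $X$ ranges over all sets of positions. Degrees add up in a product. For the
other operations we take the largest degree of an argument.

A term $F$ without free variables \emph{realizes} $\gamma\ge0$ if
$F(u)=O(|u|^\gamma)$ and, for every $\eps>0$ and all large $n$, there is a word $u$
with $|u|\le n$ and $F(u)\ge n^{\gamma-\eps}$.
\end{defi}

\begin{lem}\label{lem:terms}
\begin{enumerate}[label=(\roman*)]
\item A term of degree at most $p$ can be written as a sequence of operators
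$\min_X$ and $\max_X$, followed by a product $|Y_1|\cdots|Y_p|$ of cardinalities of
MSO-definable sets.
\item A term of degree $1$ without free variables is the value of a cost-MSO
sentence.
\item If $\gamma$ is realized in degree $p$, so is $\gamma/r$ for every integer
$r\ge1$.
\item If $\gamma_1,\gamma_2$ are realized in degrees $p_1,p_2$, then
$\gamma_1+\gamma_2$ is realized in degree $p_1+p_2$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), replace binary $\min$ and $\max$ by an operator over a fresh set and a
case distinction on whether it is empty. Since all values are non-negative, the
operators can be moved out of products and case distinctions. Fill up the products
with singletons, and move the case distinctions into the definitions of the $Y_i$.
For (ii), replace $\min_X$, $\max_X$ and $|Y_1|$ by $\exists X$, $\forall X$ and
$|Y_1|\le N$.

For (iii), note that $\lfloor|Y|^{1/r}\rfloor$ is a term of degree $1$. For nonempty
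$Y$, it is the maximum, over all ordered trees with leaf set $Y$ and all leaves at
depth $r$, of the least number of children of an inner node. Such a tree is given
by $r$ nested partitions into intervals, and children are counted by their first
leaves. Replacing each factor in (i) in this way gives a term between
$2^{-p}F^{1/r}$ and $F^{1/r}$. For (iv), evaluate the two terms on the two sides of
a separator and multiply, with value $0$ on words of any other form.
\end{proof}

To remove products, we repeat the input many times. If each copy contains $x$
elements of a set, then about $k/x$ copies are needed to collect $k$ elements.
Keeping one copy from each such group multiplies the number of copies by about
$x/k$. A universal quantifier chooses the copy that is kept, so that nothing can be
gained from unequal copies.

\begin{lem}\label{lem:lifting}
From a term of degree at most $p$ that realizes $\gamma\in[0,1]$, one can compute a
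term of degree $1$ that realizes $1/(p+1-\gamma)$.
\end{lem}

\begin{proof}
Write the given term $F$ as in Lemma~\ref{lem:terms}(i). We consider words $w$ that
are sequences of \emph{copies}. Copy $j$ consists of a nonempty word $u_j$ followed
by one or more occurrences of a new letter $\#$. Sets of positions of $w$ restrict
to each $u_j$, and we evaluate $Y_1,\dots,Y_p$ in each $u_j$ separately. Let
$x_i(j)$ be the size of $Y_i$ in $u_j$.

We define formulas $T_i(J)$ about a set $J$ of copies and a parameter $k$. The
formula $T_0(J)$ says that $J\ne\emptyset$. The formula $T_i(J)$ says that a subset
of $J$ can be divided into consecutive groups such that each group contains at least
$k$ elements of $Y_i$ in total, and $T_{i-1}(J')$ holds for every set $J'$ that
consists of one copy from each group. We claim that
\begin{equation}\label{eq:product}
 T_i(J)\quad\Longrightarrow\quad\sum_{j\in J}x_1(j)\cdots x_i(j)\ge k^i.
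\end{equation}
Indeed, choose in each group a copy that minimizes $x_1(j)\cdots x_{i-1}(j)$. The
group contributes at least $k$ times this minimum to the sum, and induction on $i$
applies.

Let $\Psi(k)$ say that $w$ has the above form, that each copy has length at least
$k$, and that $T_p(\text{all copies})$ holds under the operators of $F$, with
$\max$ read as $\exists$ and $\min$ as $\forall$. This is an MSO formula with
positive atoms $|X|\ge k$, and it implies $k\le|w|$. Let $F'(w)$ be the largest
$k\ge1$ that satisfies it, or $0$. Then $F'$ is a term of degree $1$: replace
$|X|\ge k$ by $|X|$, true and false MSO literals by $|w|$ and $0$, and
$\vee,\exists,\wedge,\forall$ by maxima and minima.

Suppose that $\Psi(k)$ holds. Instantiate each universal quantifier of the prefix by
a set that attains the minimum in every $u_j$. Then
$x_1(j)\cdots x_p(j)\le F(u_j)$. If $n_j\ge k$ is the length of copy $j$, then
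\eqref{eq:product} and $\gamma\le1$ give
\[
 k^p\le\sum_jF(u_j)\le C\sum_jn_j^\gamma\le Ck^{\gamma-1}|w|.
\]
Hence $F'(w)=O(|w|^{1/(p+1-\gamma)})$.

Conversely, let $k$ be large, and take $u$ with $|u|\le k$ and
$F(u)\ge k^{\gamma-\eps}$. Let $w$ consist of
$\lceil(4k(1+\log_2k))^p/F(u)\rceil$ copies of $u$, each padded to length $k+1$.
Instantiate each existential quantifier of the prefix by a set that attains the
maximum in every copy. Then $x_1(j)\cdots x_p(j)\ge F(u)$ and $1\le x_i(j)\le k$ for
all $i,j$. Round the $x_i(j)$ down to powers of $2$. At least $(4k)^p/F(u)$ copies
have the same rounded values $\bar x_1,\dots,\bar x_p$. This number is at least
$\prod_i2k/\bar x_i\ge\prod_i\lceil k/\bar x_i\rceil$. So $T_p$ holds, with groups of
$\lceil k/\bar x_i\rceil$ of these copies at stage $i$. Thus $F'(w)\ge k$ and
$|w|\le k^{p+1-\gamma+2\eps}$ for all large $k$.
\end{proof}

\subsection{Computing with Approximate Values}

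A \emph{valued word} is a finite word in which each position $c$, called a
\emph{cell}, carries a real value $\xi(c)\in[0,1]$. A \emph{linear sentence} is an
MSO sentence with additional atoms $a_0+\sum_ia_i\xi(c_i)\ge0$, which have integer
coefficients and occur only positively. It holds with \emph{tolerance} $\delta\ge0$
if it is true when the right-hand side of each such atom is replaced by $-\delta$.

Terms cannot enforce these atoms exactly. They can only impose a penalty
proportional to $\delta$. We therefore arrange that a tolerance of $\delta$ can
falsify only digits whose total weight is $O(\delta)$.

\begin{lem}\label{lem:linear}
Let $\zeta\in[0,1]$ be elementary, and put $\zeta'=1/2+\zeta/12$. There is a linear
sentence $\Phi$, in which the absolute values of the coefficients of each atom sum
to at most $24$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\Phi$ holds with tolerance $\delta$, the first cell has value at most
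$\zeta'+7\delta$.
\item $\Phi$ holds with tolerance $0$ in valued words whose first value is
arbitrarily close to $\zeta'$.
\end{enumerate}
The sentence can be computed from an algorithm that approximates $\zeta$ and an
elementary bound on its running time.
\end{lem}

\begin{proof}
Take approximations $a(i)$ of $\zeta$ with $a(0)=0$. Put $e(0)=3$ and
$e(i)=a(i)-2a(i-1)+3$ for $i\ge1$. These digits lie in $\{0,\dots,6\}$, they are
computable in elementary time, and $\zeta'=\frac1{12}\sum_{i\ge0}e(i)2^{-i}$.

The sentence requires the word to consist of \emph{sections} $0,\dots,L$ for some
$L$. Section $i$ starts with a cell labeled by a digit $e_i\in\{0,\dots,6\}$, whose
value we call $z_i$. This cell is followed by one or more nonempty \emph{rows}. The
cells of a row have \emph{offsets} $0,1,2,\dots$. For the moment we allow a predicate
for having the same offset. We impose four conditions.
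\begin{enumerate}[label=(\arabic*)]
\item The first cell $c$ of a row has $\xi(c)\ge1$, and consecutive cells $c,c'$ of a
row satisfy $\xi(c)=2\xi(c')$.
\item The rows of section $0$ have one cell. In a later section, each row has at
least two cells, and its last cell but one has the same offset as the last cell of
the preceding section.
\item If the rows of section $i$ have length $i+1$, their labels encode a
computation of $e(i)$, and its result is $e_i$.
\item $12z_i\le6z_{i+1}+e_i$ for $i\le L$, where $z_{L+1}$ stands for $0$.
\end{enumerate}

Condition (3) is enforced by one formula applied to every section, using the
yardstick construction of Stockmeyer \cite{Sto74}. With rows of length $s_0=i+1$,
the next cell with the same offset is at distance $s_0$. Suppose that distance $s$
is definable. Then, in MSO, so is distance divisible by $s$. We require a new track
of the labels to consist of marked $s$-bit numbers that count modulo $2^s$. The cell
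at distance $s2^s$ from $c$ is the next one at a distance divisible by $s$ whose
number agrees bitwise with that of $c$. After a fixed number of rounds, the
definable distance exceeds, for every $i$, the space that a deterministic Turing
machine needs to compute $e(i)$. A last track holds the consecutive configurations
of this machine, from the one whose unary input fills the first row to a halting
one. Suitable labels exist for every $i$ if the section has a suitable number of
rows.

To obtain $\Phi$, push all negations to the atoms. Replace ``$c$ and $c'$ have the
same offset'' by $\xi(c)=\xi(c')$, and its negation by
$\xi(c)\ge2\xi(c')\vee\xi(c')\ge2\xi(c)$. Write each equation as two inequalities.

Suppose that $\Phi$ holds with tolerance $\delta$. By (1) and induction, a cell of
offset $j$ has a value within $\delta$ of $2^{-j}$. Let $2^{-i}>6\delta$, and consider
cells of offsets $j\le i$ and $j'$. The weakened equation implies
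$|2^{-j}-2^{-j'}|\le3\delta$, and hence $j=j'$. The weakened disjunction implies
$j\ne j'$, since otherwise $2^{-j}\le4\delta$. So both replacements imply the literals
that they replace. By (2), the rows of each section $i'\le i$ have length $i'+1$, and
by (3) we have $e_{i'}=e(i')$. Now (4) gives
\[
 z_0\le\frac1{12}\sum_{i\le L}(e_i+\delta)2^{-i}
    \le\zeta'+\frac\delta6+\frac12\sum_{i:\,2^{-i}\le6\delta}2^{-i}
    \le\zeta'+7\delta.
\]
For (ii), take correct sections $0,\dots,L$, value $2^{-j}$ at offset $j$, and
equality in (4). Then $z_0$ tends to $\zeta'$ as $L$ grows.
\end{proof}

\begin{lem}\label{lem:interval}
For every elementary $\zeta\in[0,1]$, some term of degree $1$ realizes
\[
 \alpha(\zeta):=\Bigl(\frac{675}{2}-\frac{\zeta}{4044}\Bigr)^{-1}.
\]
It can be computed from the sentence $\Phi$ of Lemma~\ref{lem:linear}.
\end{lem}

\begin{proof}
We encode a cell $c$ by its label, followed by one or more blocks from $1^+0$, over
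two new letters. Let $x(c)$ be the number of these blocks, and $y(c)$ the least
number of ones in one of them. Both are terms of degree $1$. An encoding of length
$n$ represents the valued word with $\xi(c)=\log_nx(c)$. Since $x(c)y(c)\le n$, we
have $y(c)\le n^{1-\xi(c)}$.

We translate an atom $\Lambda\ge0$, where $\Lambda=a_0+\sum_ia_i\xi(c_i)$, into
\[
 n^{24+a_0-\sum_{i\ge1,\,a_i<0}|a_i|}\cdot
 \prod_{i\ge1,\,a_i>0}x(c_i)^{a_i}\cdot\prod_{i\ge1,\,a_i<0}y(c_i)^{|a_i|}.
\]
This term has degree at most $48$ and value at most $n^{24+\Lambda}$. We relativize
the quantifiers of $\Phi$ to cells, and translate true and false MSO literals into
$n^{24}$ and $0$, and $\vee,\exists,\wedge,\forall$ into maxima and minima. Let $H$ be
the minimum of $n^{24}$ and the resulting term. Put $F=x(c_0)H^7$, where $c_0$ is the
first cell, and $F=0$ on words that are not encodings. Its degree is at most $337$.

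If $H>0$, write $H=n^{24-\delta}$. By induction on $\Phi$, the valued word satisfies
$\Phi$ with tolerance $\delta$. So Lemma~\ref{lem:linear}(i) gives
$F=n^{\xi(c_0)+168-7\delta}\le n^{168+\zeta'}$.

Conversely, fix a valued word that satisfies $\Phi$ with tolerance $0$. For a large
number $s$, encode each cell by $\lceil s^{\xi(c)}\rceil$ blocks with
$\lceil s^{1-\xi(c)}\rceil$ ones each. The length is $\Theta(s)$, and every true atom
has a term of value at least $s^{24}$. So $F\ge s^{168+\xi(c_0)}$. By
Lemma~\ref{lem:linear}(ii), $F$ realizes $168+\zeta'$.

By Lemma~\ref{lem:terms}(iii), the number $(168+\zeta')/337=1/2+\zeta/4044$ is
realized in degree at most $337$. Lemma~\ref{lem:lifting} with $p=337$ completes the
proof.
\end{proof}

\subsection{The Set of Exponents}

Lemma~\ref{lem:interval} covers a short interval. The operations on terms spread it
over the whole range.

\begin{thm}\label{thm:characterization}
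\begin{enumerate}[label=(\roman*)]
\item A real $\alpha$ is the exponent of a cost-MSO sentence with finite values,
measured against the length of the word, if and only if $\alpha$ is elementary and
$0\le\alpha\le1$.
\item A real $\alpha$ is the exponent of a pair of cost-MSO sentences if and only if
it is the exponent of a pair of \FORR{} formulas over some resource automatic
structure, and this holds if and only if $\alpha$ is elementary and $\alpha\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
The conditions are necessary by Theorem~\ref{thm:exponent}, and because a finite
value of a cost-MSO sentence is at most the length. Let $R$ be the set of reals
realized in degree $1$. It contains $0$ and $1$. For (i), by
Lemma~\ref{lem:terms}(ii), it suffices to show that $R$ contains every elementary
$\alpha\in(0,1)$.

First, $R$ contains every rational $a/b\in(0,1)$, by induction on $b$. Indeed,
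$a/b=1/(p+1-\gamma)$ with $p+1=\lceil b/a\rceil\ge2$, where $\gamma\in[0,1)$ has
denominator at most $a<b$. So Lemma~\ref{lem:lifting} applies.

Second, by Lemma~\ref{lem:interval}, $R$ contains the elementary reals in
$[\alpha(0),\alpha(1)]$. By Lemma~\ref{lem:terms}(iii), it contains those in
$[\alpha(0)/r,\alpha(1)/r]$ for all $r\ge1$. These intervals overlap for large $r$. So
$R$ contains all sufficiently small positive elementary reals.

Every elementary $\gamma\in(0,1]$ is the sum of a rational in $[0,1)$ and such a small
real. By Lemma~\ref{lem:terms}(iv), it is realized in degree $2$. Applying
Lemma~\ref{lem:lifting} with $p=2,3,\dots$ shows that $R$ contains all elementary reals
in $(0,1/2]$. Finally, let $1/2<\alpha<1$ be elementary, and put $\gamma=2-1/\alpha$.
Then $\gamma\in(0,1)$ is elementary and $1/(1-\gamma)=1/(1-\alpha)-1$. By induction on
$\lceil1/(1-\alpha)\rceil$ we have $\gamma\in R$, and Lemma~\ref{lem:lifting} with $p=1$
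gives $\alpha\in R$.

For (ii), let $\alpha\ge0$ be elementary, and choose an integer $r\ge\max(\alpha,1)$.
Take for $\varphi$ a sentence that realizes $\alpha/r$, and for $\psi$ a sentence with
value $\lfloor|w|^{1/r}\rfloor$.
\end{proof}

Although exponents can be approximated, they cannot be compared exactly.

\begin{thm}\label{thm:undecidable}
Given cost-MSO sentences $\varphi,\psi$ on finite words, it is undecidable whether
$\sem\varphi\lesssim\sem\psi$, and it is undecidable whether $(\varphi,\psi)$ has
exponent $1$. Both statements remain true if $\varphi$ has only finite values and
$\sem\psi(w)=\lfloor|w|^{1/675}\rfloor$.
\end{thm}

\begin{proof}
Given a Turing machine, let $\zeta=2^{-T}$ if it halts on the empty input after
$T\ge1$ steps, and $\zeta=0$ if it does not halt. Simulating $i$ steps approximates
$\zeta$ up to $2^{-i}$ within a known elementary time bound. By
Lemmas~\ref{lem:linear}, \ref{lem:interval} and~\ref{lem:terms}, we can compute a
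sentence $\varphi$ that realizes $\alpha(\zeta)/2$. If the machine does not halt, this
number is $1/675$. Then $\sem\varphi\lesssim\sem\psi$, and the pair has exponent $1$.
If the machine halts, the exponent of the pair is greater than $1$, and
$\sem\varphi\lesssim\sem\psi$ fails.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that B- and S-automata can be converted into each other with an arbitrarily
small relative error in the exponent, provided that the new automaton computes a
root of the old value. As a consequence, whenever one \FORR{} formula over a resource
automatic structure is bounded in terms of another, the best bound has an exponent
that can be computed to any precision. These exponents are exactly the non-negative
elementary reals, and comparison up to a linear function is undecidable already for
cost-MSO on finite words.

Several questions remain. The sentences of Section~\ref{sec:mso} use many alternations
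of set quantifiers, and we do not know how many are needed for irrational exponents
or for undecidability. Their use of sets also means that
Theorems~\ref{thm:characterization} and~\ref{thm:undecidable} do not determine what
happens over the configuration graphs of resource prefix replacement systems, where we
only have Theorem~\ref{thm:exponent}. Finally, our conversions rely on the linear
shape of words, and it would be interesting to extend them to finite trees.

\end{document}
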